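# A Short Proof of the Rates for Active Learning with Noise and Abstention

Claude

*Autonomous unpublished manuscript*

***Abstract*—A learner wants to locate a threshold in [0, 1] by querying an oracle that may give a wrong label or no label, and that may do so more often near the threshold. Yan, Chaudhuri and Javidi gave nearly matching upper and lower bounds for this problem. Their upper bound imports an analysis of noisy binary search, runs the search on three shifted grids, and separately counts the queries that are answered.**

**This note derives all three of their upper bounds from one inequality for a ratio of two weights. The search runs once, on one grid, and an abstention multiplies the weights by 1. The only outside tools are Markov's inequality and its maximal form. Short proofs of the lower bounds are included.**

## I. Introduction

In active learning of a threshold, the learner chooses points of $[0,1]$ one at a time and asks on which side of an unknown $\theta^*$ each lies. In the model of Yan, Chaudhuri and Javidi [11], the oracle can err or abstain, with probabilities that may approach $1/2$ and $1$ respectively near $\theta^*$. Their main theorem gives two polynomial error rates and one exponential rate, depending on the parameters.

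Their proof has three layers:

1. The analysis of a multiplicative-weights search under bounded noise, quoted from [2].
2. Three runs on shifted grids, because a grid point close to $\theta^*$ invalidates that analysis.
3. A loop that repeats unanswered queries, with a high-probability count of the labels obtained.

The proof below removes the last two layers and proves the first in a few lines. Fix a grid point $b$ slightly to the right of $\theta^*$, and consider

$$R=\frac{\text{weight to the right of } b}{\text{weight of the cell ending at } b}.$$

A query to the left of $b$ rescales the numerator and denominator equally. So *the unreliable responses near $\theta^*$ cannot change $R$*. When the weighted median is to the right of $b$, the ratio is at least $1$ and shrinks in expectation, so this cannot happen often. The median of the successive weighted medians is therefore accurate, which gives the polynomial rates. Adding $R$ to its mirror image gives the exponential rate, with a slightly better exponent than that of [11].

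## II. Related Work

The search procedure is classical. Horstein [5] introduced querying at the weighted median. Burnashev and Zigangirov [1] introduced the grid, the random rounding, and the odds against the true cell as a potential. Without abstention, Lemma 3(b) below is essentially their bound. Castro and Nowak [2] present that analysis and add the three grids for unbounded noise. Nowak [8] extends the potential argument to general hypothesis classes, with a smaller exponent.

Two further ideas have close precedents. Karp and Kleinberg [6] and Gretta and Price [4] take the median or other quantiles of the queried locations as candidates, and then test them with further queries. Frazier, Henderson and Waeber [3] study the conditional weight on one side of the root, using supermartingales whose clocks count visits to that side. They first make every response reliable by a sequential test. The contribution here is that the ratio $R$, anchored away from $\theta^*$, makes both kinds of test and the extra grids unnecessary.

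Bisection with repeated queries is another route to polynomial rates. See [13] for stochastic optimization, and [12] for an adaptive version with monotone abstention. Its cost bound contains the product of $\log(1/\epsilon)$ and $\log(1/\delta)$, for accuracy $\epsilon$ and failure probability $\delta$. The exponential rate requires their sum, so that route needs a second algorithm to cover the whole theorem.

The lower bounds use standard ideas: Le Cam's two-point method in its Hellinger form [7], [9], and a count of response sequences.

## III. Preliminaries

The true label of $x\in[0,1]$ is $\mathbb I(x\ge\theta^*)$. Each query draws a fresh response in $\{0,1,\perp\}$, where $\perp$ denotes abstention. With the convention $0^0=1$, put

$$q(d)=1-C_1+C_2d^\alpha,\qquad g(d)=C_3d^\beta,\qquad \kappa(d)=q(d)g(d)^2 .$$

**Assumption 1** ([11]). *At distance $d$ from $\theta^*$, the oracle returns a label with probability at least $q(d)$. Given that it does, the label is correct with probability at least $\frac12+g(d)$.*

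Here $\alpha,\beta\ge0$ and $0\le C_2\le C_1\le1$. Since every $\theta^*\in[0,1]$ is allowed, $C_3\le\frac12$, and hence $\kappa(d)\le\frac14$. We take $\kappa(d)>0$ for $d>0$, as the bounds are otherwise void. There are three regimes.

| Regime | Condition | $A$ | $p$ |
|---|---|---|---|
| I | $C_1=1,\ \alpha+2\beta>0$ | $C_2C_3^2$ | $\alpha+2\beta$ |
| II | $C_1<1,\ \beta>0$ | $(1-C_1)C_3^2$ | $2\beta$ |
| III | $C_1<1,\ \beta=0$ | $(1-C_1)C_3^2$ | $0$ |

In each regime, $\kappa(d)\ge Ad^p$. The remaining case $C_1=1$, $\alpha=\beta=0$ becomes regime III on replacing $(C_1,C_2)$ by $(1-C_2,0)$.

*Notation.* A point is *$(q,\gamma)$-reliable* if the oracle labels it with probability at least $q$, and a returned label is correct with probability at least $\frac12+\gamma$. For an integer $m\ge1$, the *grid points* are $0,\frac1m,\dots,1$, and the *cells* are the intervals between consecutive grid points. We write $\mathbb E_t$ for expectation given everything before round $t$.

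## IV. Results

Section IV-A states the lower bounds, and Section IV-B gives the algorithm and the main theorem. Theorems 2 and 4 are numbered as in [11]. The proofs are in the appendix.

### A. Lower Bounds

In regimes I and II, let $B=\lim_{d\downarrow0}\kappa(d)/(Ad^p)$. This equals $1$ unless $C_1<1$ and $\alpha=0$, when it equals $1+C_2/(1-C_1)$.

**Theorem 2.** *Fix $s>0$ and let $n$ be large enough. For every learner making $n$ queries, there are a threshold $\theta^*$ and an oracle satisfying Assumption 1 for which the following holds.*

*(a) In regimes I and II,*
$$P\big(|\hat\theta-\theta^*|>s(An)^{-1/p}\big)>\tfrac15e^{-8B(2s)^p}.$$

*(b) In regime III, $P(|\hat\theta-\theta^*|>2^{-n})\ge\frac12$, unless Assumption 1 forbids both errors and abstentions. In that case the bound holds with radius $2^{-n-3}$.*

Taking $s=1$ gives the radii of [11]. Taking $s=\frac12B^{-1/p}$ makes the probability an absolute constant.

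Theorem 2 corrects the statement in [11] in two small ways. With a perfect oracle, bisection has error at most $2^{-n-1}$, so the exception in (b) is necessary. Also, at $s=1$ the probability in (a) cannot be independent of the parameters, as the remark in Appendix A shows.

### B. Algorithm and Analysis

Algorithm 1 is the search of [1], with no update on an abstention.

> **Algorithm 1.** Input: integers $n,m\ge1$ and $\gamma\in(0,\frac12]$.
>
> Set $\rho=\frac{1-\gamma}{1+\gamma}$, and let the weight $w_0$ be Lebesgue measure on $[0,1]$. Write $\mu_t$ for the median of $w_t$.
>
> For $t=0,\dots,n-1$:
>
> 1. Round $\mu_t$ to the grid at random: $X_t=\lfloor m\mu_t+U_t\rfloor/m$, with a fresh $U_t$ uniform on $[0,1)$.
> 2. Query $X_t$. Obtain $w_{t+1}$ by multiplying the weight on $[X_t,1]$ by $\rho$, $1/\rho$ or $1$, according as the response is $1$, $0$ or $\perp$.
>
> Return $\mu_n$ and a median $\bar\mu$ of the list $\mu_0,\dots,\mu_n$.

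**Lemma 3.** *Let $0<q\le1$ and $\kappa=q\gamma^2$.*

*(a) If all points at distance at least $1/m$ from $\theta^*$ are $(q,\gamma)$-reliable, then*
$$P(|\bar\mu-\theta^*|>2/m)\le3m\,e^{-\kappa n/2}.$$

*(b) If all points are $(q,\gamma)$-reliable, then*
$$P(|\mu_n-\theta^*|>1/m)\le(m-1)\,e^{-\kappa n}.$$

Part (a) assumes nothing about the responses near $\theta^*$. The main theorem follows by choosing $m$ and $\gamma$. As in [11], the learner knows the parameters.

**Theorem 4.** *Suppose Assumption 1 holds, $n\ge1$ and $0<\delta<1$. For suitable $m$ and $\gamma$, Algorithm 1 satisfies the following with probability at least $1-\delta$.*

*(a) In regimes I and II,*
$$|\bar\mu-\theta^*|\le4\left(\frac{2\ln(3n^{1/p}/\delta)}{An}\right)^{1/p}.$$
*This is $\tilde O\big((C_2C_3^2n)^{-1/(\alpha+2\beta)}\big)$ in regime I and $\tilde O\big(((1-C_1)C_3^2n)^{-1/(2\beta)}\big)$ in regime II.*

*(b) In regime III,*
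$$|\mu_n-\theta^*|\le\frac1\delta\,e^{-(1-C_1)C_3^2n}\le\frac1\delta\,2^{-(1-C_1)C_3^2n}.$$

These are the three guarantees of [11, Theorem 4], with explicit constants. They are proved for Algorithm 1 above in place of the three-grid pseudocode of [11]. That pseudocode needs repair in any case: its final test asks for two outputs less than $\epsilon/3$ apart, from grids that are $\epsilon/3$ apart.

## V. Conclusion

One run of the classical weighted search attains every upper bound of [11]. Noise and abstention enter the proof once, through the mean of the update factor, which is at most $1-2q\gamma^2$. The product $q\gamma^2$ also governs the two-point lower bound. It is linear in the answer rate and quadratic in the label bias, which explains the exponent $\alpha+2\beta$.

## Appendix

### A. Proofs for the Lower Bound

For $0<h\le1$ and $\theta\in[0,h]$, consider the following oracle. At $x>h$ it returns $1$. At $x\le h$ it returns a label with probability exactly $q(h)$, and that label equals $\mathbb I(x\ge\theta)$ with probability exactly $\frac12+g(h)$. Assumption 1 holds because $q$ and $g$ are nondecreasing.

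Write $P_\theta$ for probability under this oracle. Once the learner's random seed is fixed, the response sequence $y\in\{0,1,\perp\}^n$ determines the queries and the output.

*Proof of Theorem 2.* (a) Compare $\theta=0$ with $\theta=h$. At any query, the two response distributions $u,v$ are either equal or satisfy

$$\sum_{z\in\{0,1,\perp\}}\sqrt{u(z)v(z)}=1-q(h)+q(h)\sqrt{1-4g(h)^2}\ge1-4\kappa(h).$$

Fix the seed and let $D=\{\hat\theta\ge h/2\}$. Sum out the responses from last to first, and then apply Cauchy–Schwarz on $D$ and on $D^c$:

$$(1-4\kappa(h))^n\le\sum_y\sqrt{P_0(y)P_h(y)}\le\sqrt{P_0(D)}+\sqrt{P_h(D^c)}.$$

By concavity, the outer inequality survives averaging over the seed. So for one of the two thresholds, the error is at least $h/2$ with probability at least $\frac14(1-4\kappa(h))^{2n}$. For $h=2s(1+\frac1n)(An)^{-1/p}$, this bound tends to $\frac14e^{-8B(2s)^p}$.

(b) Take $h=\frac12$, draw $\theta$ uniformly from $[0,\frac12]$, and fix the seed. At any query, the maxima over $\theta$ of the three response probabilities sum to at most $\lambda=1+2q(\frac12)C_3\le2$. Each output is within $r$ of at most a $4r$ fraction of the thresholds. Hence

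$$P(|\hat\theta-\theta|\le r)\le4r\sum_y\max_\theta P_\theta(y)\le4r\lambda^n .$$

Average over the seed. The bound is at most $\frac12$ for $r=2^{-n-3}$. If $\lambda<2$, it tends to $0$ for $r=2^{-n}$. Finally, $\lambda=2$ forces $C_3=\frac12$ and $q\equiv1$, which is the perfect oracle. ∎

*Remark (not used in the proofs).* No absolute constant works in (a) at $s=1$. Take $C_1=C_2=1$, $C_3=\frac12$ and $\beta=0$, so that labels are never wrong and the radius is $r=(4/n)^{1/\alpha}$. Maintain an interval containing $\theta^*$. In each round, query its first or third quartile at random, and cut the interval there if a label arrives. Output a median of the $n$ midpoints.

Call an interval bad if its midpoint has error above $r$. A bad interval has length $h>2r$ and lasts at most $2(r+h/4)^{-\alpha}$ rounds in expectation. Each cut multiplies the length by at most $\frac34$, so the expected number of bad rounds is at most $\frac n2\sigma$, where $\sigma=\sum_{k\ge0}(1+\frac12(\frac43)^k)^{-\alpha}$. By Markov's inequality the output has error above $r$ with probability at most $\sigma$, and $\sigma\to0$ as $\alpha\to\infty$.

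### B. Proofs for the Upper Bound

We use the maximal inequality [10]: a nonnegative supermartingale $Z$ satisfies $P(\max_tZ_t\ge z)\le\mathbb EZ_0/z$ for $z>0$.

The rounding is unbiased, and $x\mapsto w_t[0,x]$ is affine on each cell. Therefore

$$\mathbb E_t\,w_t[0,X_t]=\mathbb E_t\,w_t[X_t,1]=\tfrac12w_t[0,1].\tag{1}$$

For a cell $J=[a,b]$, define

$$R_t=\frac{w_t[b,1]}{w_t(J)},\qquad L_t=\frac{w_t[0,a]}{w_t(J)}.$$

**Lemma 5.** *Let $\kappa=q\gamma^2$. If $b\ge\theta^*$ and all points of $[b,1]$ are $(q,\gamma)$-reliable, then*

$$\mathbb E_tR_{t+1}\le R_t-2\kappa\,\frac{\mathbb E_t\big[\mathbb I(X_t\ge b)\,w_t[X_t,1]\big]}{w_t(J)}.\tag{2}$$

*Proof.* If $X_t\le a$, the ratio does not change. If $X_t\ge b$, only the part $w_t[X_t,1]$ of its numerator changes. The true label is then $1$, so given that a label is returned, the update factor has mean at most

$$\left(\tfrac12+\gamma\right)\rho+\left(\tfrac12-\gamma\right)\rho^{-1}=1-\frac{2\gamma^2}{1-\gamma^2}\le1-2\gamma^2 .$$

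An abstention has factor $1$, so the overall mean is at most $1-2q\gamma^2$. ∎

Up to a common scale, multiplying $[X_t,1]$ by $1/\rho$ is the same as multiplying $[0,X_t]$ by $\rho$. So the mirror image of (2) holds for $L_t$ when $a<\theta^*$ and all points of $[0,a]$ are reliable. It holds trivially when $a=0$.

*Proof of Lemma 3(a).* We bound the probability that $\bar\mu>\theta^*+2/m$, and may assume $\theta^*+2/m<1$. Take the cell whose right endpoint $b$ lies in $[\theta^*+\frac1m,\theta^*+\frac2m)$. Call time $t$ a *visit* if $\mu_t\ge b$.

By (2), $\mathbb E_tR_{t+1}\le R_t$ in every round. At a visit $X_t\ge b$ surely, so (1) and (2) give $\mathbb E_tR_{t+1}\le(1-\kappa)R_t$. Hence, if $N_t$ counts the visits before time $t$,

$$Z_t=R_t\,(1-\kappa)^{-N_t}$$

is a nonnegative supermartingale with $Z_0\le m$.

At a visit, $[b,1]$ carries at least half the weight, so $R_t\ge1$. If $\bar\mu\ge b$, there are at least $(n+1)/2$ visits, and at the last one $Z_t\ge(1-\kappa)^{-(n-1)/2}$. By the maximal inequality this has probability at most $m(1-\kappa)^{(n-1)/2}$. That is at most $\frac32me^{-\kappa n/2}$, since $\kappa\le\frac14$. The left side is symmetric. ∎

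*Proof of Lemma 3(b).* Take the cell with $a<\theta^*\le b$, or the first cell if $\theta^*=0$, and let $M_t=L_t+R_t$. Scale $w_t$ to total weight $1$, and write $\ell=w_t[0,a]$ and $r=w_t[b,1]$. Let $S$ be the weight on the side of $X_t$ away from $J$. Adding (2) to its mirror image gives

$$\mathbb E_tM_{t+1}\le\frac{\ell+r-2\kappa\,\mathbb E_tS}{w_t(J)}.$$

We claim that $\mathbb E_tS\ge(\ell+r)/2$. If $\mu_t\notin J$, then $\mathbb E_tS=\frac12$ by (1). If $\mu_t\in J$, let $\pi$ be the probability of rounding to $a$. Then (1) reads $(2\pi-1)w_t(J)=\ell-r$. So the average $\mathbb E_tS=\pi\ell+(1-\pi)r$ favors the larger of $\ell$ and $r$, which proves the claim.

It follows that $\mathbb EM_n\le(1-\kappa)^nM_0\le(m-1)e^{-\kappa n}$. If $|\mu_n-\theta^*|>1/m$, then $\mu_n\notin J$, and so $M_n\ge1$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 4.* (a) Put $\Lambda=\ln(3n^{1/p}/\delta)$ and $\epsilon=(2\Lambda/(An))^{1/p}$. If $\epsilon>1$ there is nothing to prove. Otherwise take $m=\lfloor1/\epsilon\rfloor$, so that $\epsilon\le1/m\le2\epsilon$ and $m\le n^{1/p}$. Apply Lemma 3(a) with $q=q(1/m)$ and $\gamma=g(1/m)$. Since $\kappa n/2\ge A\epsilon^pn/2=\Lambda$, the error exceeds $4\epsilon$ with probability at most $3n^{1/p}e^{-\Lambda}=\delta$.

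(b) Apply Lemma 3(b) with $q=1-C_1$, $\gamma=C_3$ and $m=\lceil\delta e^{An}\rceil$. Then $1/m\le e^{-An}/\delta$ and $(m-1)e^{-An}\le\delta$. ∎
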